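\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Negative curvature on the whole critical cone:\\
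regularized SQP without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This note gives a regularized sequential quadratic programming (SQP) method whose feasible limit points satisfy second-order necessary conditions on the whole critical cone, without any constraint qualification. The problem is
\[
 \text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,
\]
where $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are twice continuously differentiable. Write $\Omega$ for the feasible set, $g=\nabla f$, $J=c'$ and $H(x,y)=\nabla^2f(x)-\sum_iy_i\nabla^2c_i(x)$. Let $f''[d]=d^T\nabla^2f\,d$, with the same notation used componentwise for vector functions. Norms are Euclidean or spectral, and an index set attached to a matrix selects columns.

At $x^*\in\Omega$, let $\Ac=\{i:x_i^*=0\}$ and let $F$ be its complement. The critical cone and the critical subspace are
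\[
 \Cc=\{d:J(x^*)d=0,\ d_\Ac\ge0,\ g(x^*)^Td\le0\},\qquad
 T=\{d:J(x^*)d=0,\ d_\Ac=0\}.
\]
A Fritz John multiplier is a pair $(y_0,y)\ne0$ with $y_0\ge0$ such that $z=y_0g(x^*)-J(x^*)^Ty$ satisfies $z\ge0$ and $z_F=0$. The set $\Lambda$ of Lagrange multipliers consists of the $y$ for which $(1,y)$ is such a pair.

Gill, Kungurtsev and Robinson \cite{GKR12,GKR17} add one direction of negative curvature to the regularized SQP method of \cite{GR13}. The main theorem of \cite{GKR12} concerns a limit $(x^*,y^*)$ that is assumed to be a KKT pair. It states that $H(x^*,y^*)$ is positive semidefinite on $T$ if the Mangasarian--Fromovitz constraint qualification (MFCQ) and the weak constant rank condition (WCR) hold. Here the method is given an additional curvature search, and three things are proved (Theorem~\ref{thm:main}).
\begin{enumerate}
\item With neither MFCQ nor WCR, every feasible limit point of the major iterates satisfies
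\begin{equation}\label{eq:N0}
 \text{for each $d\in\Cc$, some Fritz John multiplier has } y_0f''(x^*)[d]-y^Tc''(x^*)[d]\ge0.
\end{equation}
\item If the limit point satisfies a local error bound, which is weaker than MFCQ, then
\begin{equation}\label{eq:N1}
 \text{for each $d\in\Cc$, some $y\in\Lambda$ has } d^TH(x^*,y)d\ge0.
\end{equation}
\item The number of directions needed to leave a point that violates these conditions has an explicit bound in which $n$ and $m$ do not appear. The exponent in the bound is controlled by the number of weakly active bounds and the amount by which WCR fails.
\end{enumerate}
Condition \eqref{eq:N0} is the classical ``no-gap'' condition \cite{LMO78,BT80}. It holds at every local minimizer, and it is sufficient for a minimizer if the inequality is strict for $d\ne0$.

Earlier refinements of \cite{GKR12} weaken the constraint qualification and keep the subspace $T$. Andreani, Haeser, Ramos and Silva \cite{AHRS17} replace MFCQ and WCR by the condition CCP2, using the sequential optimality condition AKKT2. For augmented Lagrangian methods there are further results in \cite{AHPSS25,AHRS26}. Fischer, Haeser and Silveira \cite{FHS23} reach the whole cone with a penalty method under additional conditions; see also \cite{LYFY25}. The pointwise conclusions in these works involve a single multiplier. They can fail at a minimizer that satisfies MFCQ \cite{BHRV18}, so they require further hypotheses. Conditions in which the multiplier depends on the direction are set aside in \cite{BHRV18,AHRS26} as poorly matched to existing algorithms.

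Stronger forms of stationarity are known to be attainable by minimizing nonconvex models globally \cite{CGT20,NLR18}, or by polling a dense set of directions \cite{AA06}. Items 1 and 2 could likewise be obtained from a grid in $\R^n$, at a cost exponential in $n$. The main new tool, Lemma~\ref{lem:net}, avoids this cost. It covers the range of a quadratic map using a number of eigenvalue decompositions that is independent of $n$. Some dependence on the degeneracy must be expected, because \eqref{eq:N1} includes the co-NP-complete problem of deciding copositivity \cite{MK87}.

The directions are constructed in Section~\ref{s:dir} and placed in the algorithm in Section~\ref{s:impl}. Section~\ref{s:first} checks that the usual convergence properties survive. Section~\ref{s:second} contains the main theorem, its relation to WCR, and an example in which it fails if the search is omitted.

\section{Directions of negative curvature}\label{s:dir}

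\subsection{Estimates of the active sets}

Let $h=(f,c):\R^n\to\R^{m+1}$. Fix $x^*\in\Omega$. This point and the constants attached to it are used only in the analysis. Choose $L\ge1$ such that $\norm{h'(x)}\le L$ and $\norm{h''(x)[d]}\le L\norm d^2$ for $\norm{x-x^*}\le1$, and put
\[
 \varpi(s)=Ls+\max\{\norm{h''(x)[d]-h''(x^*)[d]}:\ \norm{x-x^*}\le s,\ \norm d\le1\}.
\]
Then $\varpi(s)\to0$ as $s\to0$. Split $\Ac$ into the strongly and weakly active sets
\[
 \Ac_+=\{i\in\Ac:d_i=0\text{ for all }d\in\Cc\},\qquad \Ac_0=\Ac\setminus\Ac_+,
\]
and let $G=F\cup\Ac_0$. The subspace $T_+=\{d:J(x^*)d=0,\ d_{\Ac_+}=0\}$ contains $\Cc$. Let $P^*$ and $\Pi^*$ be the orthogonal projectors onto $T_+$ and onto the null space of $h'_F(x^*)^T$.

These objects are estimated at a point $x\ge0$ with a threshold $\eps>0$. Let $\Wc=\{i:x_i\le\eps\}$. Let $\Wc_+$ consist of those $i\in\Wc$ for which the convex problem
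\begin{equation}\label{eq:ident}
 \max\{d_i:\ \norm d\le1,\ d_\Wc\ge0,\ \norm{J(x)d}\le\eps^2,\ g(x)^Td\le\eps^2\}
\end{equation}
has value at most $\eps$. For a matrix $M$, let $\nul_\eps(M)$ be the span of the eigenvectors of $M^TM$ with eigenvalues at most $\eps^2$. Let $P$ be the orthogonal projector onto $\nul_\eps(J_{\Wc_+^c}(x))$, regarded as a subspace of $\R^n$ by inserting zeros. Let $\Pi$ be the orthogonal projector onto $\nul_\eps(h'_{\Wc^c}(x)^T)$.

Choose $\eps_*\in(0,\frac12]$ so small that
\begin{enumerate}
\item[(i)] $x_i^*>2\eps_*$ for $i\in F$;
\item[(ii)] the positive singular values of $J_G(x^*)$ and $h'_F(x^*)$ are at least $10L\eps_*$;
\item[(iii)] for each $i\in\Ac_0$, some unit vector $d\in\Cc$ has $d_i>\eps_*$;
\item[(iv)] $4\eps_*\dist(d,\Cc)\le\norm{J(x^*)d}+\max\{g(x^*)^Td,0\}$ whenever $d_\Ac\ge0$.
\end{enumerate}
Hoffman's bound for linear inequalities makes (iv) possible.

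\begin{lemma}\label{lem:ident}
Let $\eps\le\eps_*$, $x\ge0$ and $\rho=\norm{x-x^*}$, with $\varpi(\rho)\le\eps^2$. Then $\Wc=\Ac$, $\Wc_+=\Ac_+$, and both $\norm{P-P^*}$ and $\norm{\Pi-\Pi^*}$ are at most $\varpi(\rho)/\eps$.
\end{lemma}

\begin{proof}
Note that $\norm{h'(x)-h'(x^*)}\le L\rho\le\eps^2$. Property (i) gives $\Wc=\Ac$. If $i\in\Ac_0$, the vector in (iii) is feasible for \eqref{eq:ident}, so $i\notin\Wc_+$. If $i\in\Ac_+$, then by (iv) every feasible $d$ has $d_i\le\dist(d,\Cc)\le\eps^2/\eps_*\le\eps$. Hence $\Wc_+=\Ac_+$.

Let $M$ be $J_G$ or $(h'_F)^T$. The singular values of $M(x)$ and $M(x^*)$ differ by at most $L\rho$. By (ii), $\nul_\eps(M(x))$ has the same dimension as the null space of $M(x^*)$, and each of its unit vectors $d$ satisfies $\norm{M(x^*)d}\le2L\rho$. Such a vector is within $\rho/(5\eps)$ of that null space. For subspaces of equal dimension, the largest such distance equals the norm of the difference of the projectors.
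\end{proof}

\subsection{Computing the directions}

The free variables can cancel any second-order change of $h$ that lies in the range of $h'_F$. The usefulness of a direction is therefore determined by its image under the map
\[
 \Phi^*(d)=\big((P^*d)_\Ac,\ g(x^*)^TP^*d,\ \Pi^*h''(x^*)[P^*d]\big).
\]
Its computable counterpart is
\[
 \Phi(d)=\big((Pd)_\Wc,\ g(x)^TPd,\ \Pi h''(x)[Pd]\big).
\]

\begin{definition}
The \emph{degeneracy index} $\ell^*$ of $x^*$ is one plus the dimension of the space of polynomials spanned by the components of $\Phi^*$.
\end{definition}

Corollary~\ref{cor:rank} bounds $\ell^*$ independently of $n$ and $m$. It will be enough to find a set of directions whose \emph{images} are dense in the image of the unit ball.

Let $Q:\R^n\to\R^\ell$ be a polynomial map of degree at most two with first component $\norm d^2$, and let $0<\delta\le1$. The following procedure builds a tree. A node at depth $j$ consists of an affine subspace $S\subseteq\R^n$ and orthonormal vectors $\lambda_1,\dots,\lambda_j\in\R^\ell$. The root has $S=\R^n$.
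\begin{enumerate}
\item If $j=\ell$ or $S$ is a point, the node is a leaf. Output the point of $S$ of least norm.
\item Otherwise choose a unit vector $a$ parallel to $S$. Let $V$ be the space of vectors parallel to $S$ and orthogonal to $a$.
\item Let $b$ range over $\delta^2\mathbb Z\cap[-2,2]$, and let $\lambda$ range over a $\delta^2$-net of the unit sphere of $\{\lambda_1,\dots,\lambda_j\}^\perp$. Let $M:V\to V$ be the reduced Hessian of $\lambda^TQ$. Write $V=V_0\oplus V_1$, where $V_0$ is spanned by the eigenvectors of $M$ with eigenvalues in $[-\delta,\delta]$, and $V_1$ by the others. Create a child with $\lambda_{j+1}=\lambda$ and
\[
 S'=\{d\in S:\ a^Td=b,\ \nabla(\lambda^TQ)(d)\perp V_1\}.
\]
\end{enumerate}
Since $M$ is invertible on $V_1$, the set $S'$ is a nonempty affine space parallel to $V_0$.

With $r=\ell-j$, a suitable net is obtained by normalizing a grid of spacing at most $2\delta^2/\sqrt r$ on the surface of $[-1,1]^r$. It has at most $2r(3\sqrt r/\delta^2)^{r-1}$ points, and there are at most $5/\delta^2$ values of $b$. A node thus has at most $(10\ell/\delta^2)^{r}$ children, and the number of outputs is at most
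\begin{equation}\label{eq:count}
 (10\ell/\delta^2)^{\ell(\ell+1)/2}.
\end{equation}
The number of eigenvalue decompositions is at most twice this bound.

The use of multipliers to parametrize the critical points of a few quadratics comes from Barvinok \cite{Bar93} and Grigoriev and Pasechnik \cite{GP05}; see also \cite{Bie16}. Their algebraic algorithms are exact, and their cost is a power of $n$ that grows with the number of quadratics. The procedure above is approximate, and \eqref{eq:count} is free of $n$.

\begin{lemma}\label{lem:net}
Suppose that $\norm{\nabla(\lambda^TQ)(d)}\le\beta$ and $\norm{\nabla^2(\lambda^TQ)}\le\beta$ whenever $\norm\lambda=1$ and $\norm d\le2$, and that $5\ell^2\beta^2\delta\le1$. Then for each $\bar d$ with $\norm{\bar d}\le1$, some output $d$ satisfies
\[
 \norm d\le2,\qquad\norm{Q(d)-Q(\bar d)}\le5\ell^2\beta^2\delta .
\]
\end{lemma}

\begin{proof}
Let $\Ball=\{d:\norm d\le2\}$. The first component of $Q$ forces $\beta\ge4$, so $\beta\delta\le1/20$. Put $e_j=\delta\sum_{i=0}^{j-1}(20\sqrt i+3\beta^2)$. For $j\le\ell$,
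\begin{equation}\label{eq:ej}
 e_j+20\sqrt j\,\delta\le(20\ell^{3/2}+3\ell\beta^2)\delta\le5\ell^2\beta^2\delta\le1 .
\end{equation}
The proof constructs a path from the root to a leaf on which the node at depth $j$ has two properties:
\begin{enumerate}
\item[(A)] each $\lambda_i^TQ$ with $i\le j$ varies by at most $20\delta$ on $S\cap\Ball$;
\item[(B)] some $d_j\in S\cap\Ball$ satisfies $\norm{Q(d_j)-Q(\bar d)}\le e_j$.
\end{enumerate}
At the root, take $d_0=\bar d$. Suppose that (A) and (B) hold at a node that is not a leaf. Let $d'$ maximize $a^Td$ over the nonempty compact set
\[
 \{d\in S\cap\Ball:\ Q(d)-Q(d_j)\in\operatorname{span}(\lambda_1,\dots,\lambda_j)\}.
\]
By (A) and (B), $\norm{Q(d')-Q(\bar d)}\le e_j+20\sqrt j\,\delta\le1$. The first component gives $\norm{d'}^2\le2$, so the constraint $d\in\Ball$ is inactive. The Fritz John rule for the remaining $\ell-j$ equations gives a scalar $\alpha$ and a vector $\lambda'\perp\lambda_1,\dots,\lambda_j$, not both zero, such that the gradient of $\lambda'^TQ$ along $S$ at $d'$ equals $\alpha a$. As $a\ne0$, the vector $\lambda'$ is nonzero and may be normalized. Moreover $\nabla(\lambda'^TQ)(d')\perp V$.

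Take a child with $\norm{\lambda-\lambda'}\le\delta^2$ and $|b-a^Td'|\le\delta^2$, and put $d''=d'+(b-a^Td')a$. Write the projection of $\nabla(\lambda^TQ)(d'')$ onto $V$ as $r_0+r_1$ with $r_i\in V_i$. Its norm is at most $2\beta\delta^2$. The point $d_{j+1}=d''-(M|_{V_1})^{-1}r_1$ lies in $S'$, and
\[
 \norm{d_{j+1}-d'}\le\delta^2+2\beta\delta\le3\beta\delta<2-\sqrt2 .
\]
Hence $d_{j+1}\in\Ball$ and $\norm{Q(d_{j+1})-Q(d')}\le3\beta^2\delta$, which proves (B) for the child. For $d\in S'\cap\Ball$, the gradient of $\lambda^TQ$ along $S'$ is $r_0+M(d-d_{j+1})$. Its norm is at most $2\beta\delta^2+4\delta\le5\delta$. Since $S'\cap\Ball$ is convex with diameter at most 4, property (A) holds for $i=j+1$. It persists for $i\le j$ because $S'\subseteq S$.

If the path ends because $S$ is a point, the output is $d_j$. Otherwise $j=\ell$, the output $d$ lies in $S\cap\Ball$, and (A) gives $\norm{Q(d)-Q(d_\ell)}\le20\sqrt\ell\,\delta$. In both cases \eqref{eq:ej} completes the proof.
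\end{proof}

To apply the procedure, write the $i$th component of $\Phi$ as $b_i^Td+d^TB_id$ with $B_i$ symmetric. Let $\Gamma$ have rows $(b_i^T,(\operatorname{vec}B_i)^T)$, so that $\Phi(d)=\Gamma(d,d\otimes d)$. Let the columns of $R$ be $\ell-1$ leading left singular vectors of $\Gamma$. Run the procedure on $Q(d)=(\norm d^2,R^T\Phi(d))$ and define
\[
 \Uc(x,\eps,\ell,\delta)=\{Pd:\ d\text{ is an output}\}.
\]

\begin{lemma}\label{lem:dirs}
Under the hypotheses of Lemma~\ref{lem:ident}, let $\ell=\ell^*$ and suppose that
\[
 500\ell^2L^2\delta+200\sqrt n\,L\varpi(\rho)/\eps\le\eta\le1 .
\]
Then for each $\bar d\in\Cc$ with $\norm{\bar d}\le1$ there are $u\in\Uc(x,\eps,\ell,\delta)$ and $u^*\in T_+$, both of norm at most 2, such that
\[
 \norm{u-u^*}\le2\varpi(\rho)/\eps,\qquad\norm{\Phi^*(u^*)-\Phi^*(\bar d)}\le\eta .
\]
\end{lemma}

\begin{proof}
Let $\zeta=\varpi(\rho)/\eps$. By Lemma~\ref{lem:ident}, the three blocks of $\Phi-\Phi^*$ are bounded on the unit ball by $\zeta$, $2L\zeta$ and $4L\zeta$. For a unit vector $v$, the odd and even parts of $v^T(\Phi-\Phi^*)$ are therefore bounded there by $7L\zeta$. The Frobenius norm of an $n\times n$ matrix is at most $\sqrt n$ times its spectral norm. Thus the coefficient matrix $\Gamma^*$ of $\Phi^*$ satisfies $\norm{\Gamma-\Gamma^*}\le7\sqrt{n+1}\,L\zeta$.

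Since $\Gamma^*$ has rank $\ell-1$, also $\norm{\Gamma-RR^T\Gamma}\le\norm{\Gamma-\Gamma^*}$. For $\norm d\le2$ one has $\norm{(d,d\otimes d)}\le5$, and so
\[
 \norm{RR^T\Phi(d)-\Phi^*(d)}\le70\sqrt{n+1}\,L\zeta\le100\sqrt n\,L\zeta .
\]
Lemma~\ref{lem:net} applies with $\beta=10L$. It gives an output $d$ with $\norm d\le2$ and $\norm{R^T(\Phi(d)-\Phi(\bar d))}\le500\ell^2L^2\delta$. Hence $\norm{\Phi^*(d)-\Phi^*(\bar d)}\le\eta$. Take $u=Pd$ and $u^*=P^*d$, and note that $\Phi^*(u^*)=\Phi^*(d)$.
\end{proof}

\section{Using the directions in regularized SQP}\label{s:impl}

The method maintains a point $v=(x,y)$ with $x\ge0$, a multiplier estimate $y^E$ with $\norm{y^E}\le y_{\max}$, a regularization parameter $\mu\in(0,1]$, a tolerance $\tau\in(0,1]$ and an integer budget $N\ge1$. The iteration index is omitted where possible.

\subsection{The curvature search}

The search at $x$ runs through all combinations of
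\begin{itemize}
\item powers $\eps$ and $t$ of $\frac12$ with $\tau\le t\le\eps\le\frac12$;
\item integers $1\le\ell\le|\Wc|+m+3$ for which $\delta_\ell=\sqrt{10\ell}\,N^{-1/(\ell(\ell+1))}$ is at most 1;
\item directions $u\in\Uc(x,\eps,\ell,\delta_\ell)$ and values $\iota\in\{0,1\}$.
\end{itemize}
For each combination it performs the following steps.
\begin{enumerate}
\item Find a solution $w$ of the convex problem
\begin{equation}\label{eq:w}
\begin{array}{ll}
 \text{minimize}&\norm{J(x)w+c''(x)[u]}\\[2pt]
 \text{subject to}&g(x)^Tw+f''(x)[u]\le-\eps,\quad w_i\ge\iota\eps\ \ (i\in\Wc),\quad\norm w\le1/\eps .
\end{array}
\end{equation}
Discard the combination if this problem is infeasible.
\item Set $x^0=\max(x+tu+\frac12t^2w,\,0)$.
\item While $\norm{c(x^j)}>\tau\mu$, set $x^{j+1}=x^j+p$, where $p$ solves the regularized QP
\begin{equation}\label{eq:lm}
 \text{minimize }\ \norm{c(x^j)+J(x^j)p}^2+\norm{c(x^j)}^2\norm p^2\quad\text{subject to }\ x^j+p\ge0 .
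\end{equation}
Discard the combination if a step fails to halve $\norm c$. Otherwise the last point is a \emph{trial point} $\hat x$.
\end{enumerate}
Step 3 is the constrained Levenberg--Marquardt method of Kanzow, Yamashita and Fukushima \cite{KYF04}, and its analysis below follows theirs.

By \eqref{eq:count}, each set $\Uc$ has at most $N$ elements, and at most $\log_{10}N$ values of $\ell$ occur. The loop in step 3 has logarithmic length. Apart from forming the estimates of Section~\ref{s:dir}, a search therefore uses $N$ eigenvalue decompositions and convex subproblems, up to logarithmic factors.

\begin{definition}
The \emph{error bound} holds at $x^*$ if there is a $\kappa\ge1$ such that $\dist(x,\Omega)\le\kappa\norm{c(x)}$ for all $x\ge0$ with $\norm{x-x^*}\le1/\kappa$.

A \emph{descent pair} at $x^*$, of margin $\sigma>0$ and type $\iota\in\{0,1\}$, consists of vectors $\bar d\in\Cc$ and $\bar w$ of norm at most 1 with
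\[
 J(x^*)\bar w+c''(x^*)[\bar d]=0,\qquad g(x^*)^T\bar w+f''(x^*)[\bar d]\le-\sigma,\qquad\bar w_i\ge\iota\sigma\ \ (i\in\Ac).
\]
Type 0 also requires the error bound, with constant $\kappa$. Type 1 instead requires a $\kappa\ge1$ such that $J(x)J(x)^T\succeq\kappa^{-2}I$ for $\norm{x-x^*}\le1/\kappa$.
\end{definition}

Given a descent pair, put $K=2L\kappa^2$. Let $\eps$, and then $t$, be the largest powers of $\frac12$ with
\begin{equation}\label{eq:par1}
 \eps\le\min\{\eps_*,\sigma/2\},\qquad\varpi(3t)\le\frac{\eps^2}{120LK},
\end{equation}
and define
\begin{equation}\label{eq:par2}
 \eta=\frac{\eps t}{144L^2K},\qquad N^*=\Big(\frac{4000(\ell^*)^3L^2}{\eta}\Big)^{\ell^*(\ell^*+1)} .
\end{equation}

\begin{lemma}\label{lem:descent}
Suppose that $x^*$ has a descent pair. Let $x\ge0$ and $\rho=\norm{x-x^*}$. If $N\ge N^*$, $\tau\le t$ and $200\sqrt n\,L\varpi(\rho)\le\eps t\eta$, then the search at $x$ produces a trial point with $f(\hat x)\le f(x^*)-\frac14\eps t^2$.
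\end{lemma}

\begin{proof}
Since $\varpi(s)\ge Ls$, the hypotheses give $t\le\eps^2/(360K)$ and $\rho\le t\eta$. They also give $\varpi(\rho)\le\eps^2$ and, for $\ell=\ell^*$, the bound $500\ell^2L^2\delta_\ell\le\eta/2$. Hence $(\eps,t,\ell^*)$ occurs in the search and Lemma~\ref{lem:dirs} applies. Take the vectors $u$ and $u^*$ that it provides for $\bar d$, and let $\iota$ be the type of the pair.

\emph{The correction $w$.} Define
\[
 \psi(w)=h'(x)w+h''(x)[u],\qquad\psi^*(w)=h'(x^*)w+h''(x^*)[u^*],
\]
and use subscripts $f$ and $c$ for their two blocks. For $\norm w\le1/\eps$,
\[
 \norm{\psi(w)-\psi^*(w)}\le\varpi(\rho)/\eps+4\varpi(\rho)+4L\norm{u-u^*}\le13L\varpi(\rho)/\eps\le\eta .
\]
The vector $s=h''(x^*)[u^*]-h''(x^*)[\bar d]$ has $\norm s\le5L$ and $\norm{\Pi^*s}\le\eta$. By (ii), $(I-\Pi^*)s=h'(x^*)w'$ for some $w'$ with $w'_\Ac=0$ and $\norm{w'}\le1/(2\eps)$. Then $\norm{\bar w-w'}\le1/\eps$ and
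\[
 \psi^*(\bar w-w')=h'(x^*)\bar w+h''(x^*)[\bar d]+\Pi^*s .
\]
As $-\sigma+2\eta\le-\eps$, the vector $\bar w-w'$ is feasible for \eqref{eq:w}, with value at most $2\eta$. The computed solution $w$ therefore satisfies
\begin{equation}\label{eq:psi}
 \psi_f^*(w)\le-\eps+\eta,\qquad\norm{\psi_c^*(w)}\le3\eta .
\end{equation}

\emph{The point $x^0$.} Let $\tilde x=x^*+tu^*+\frac12t^2w$, so that $\norm{\tilde x-x^*}\le\frac52t$. Let $x^\sharp$ be obtained from $\tilde x$ by replacing $u^*_\Ac$ with $\bar d_\Ac$. Then $\norm{x^\sharp-\tilde x}\le t\eta$. Every component of $x^\sharp$ is at least $\frac12\iota\eps t^2$. This follows from \eqref{eq:w} on $\Ac$ and from (i) on $F$. The point $x+tu+\frac12t^2w$ is within $\rho+t\norm{u-u^*}\le2t\eta$ of $\tilde x$. Projection onto the orthant is nonexpansive and fixes $x^\sharp$, so
\begin{equation}\label{eq:x0}
 \norm{x^0-x^\sharp}\le3t\eta,\qquad\norm{x^0-\tilde x}\le4t\eta .
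\end{equation}
Taylor's theorem at $x^*$ gives
\[
 \big\|h(\tilde x)-h(x^*)-th'(x^*)u^*-\tfrac12t^2\psi^*(w)\big\|
 \le\frac{5Lt^3}{4\eps}+\frac92t^2\varpi(3t)\le\frac{5t^2\varpi(3t)}{\eps}.
\]
Here $J(x^*)u^*=0$ and $g(x^*)^Tu^*\le g(x^*)^T\bar d+\eta\le\eta$. Put $E=\eps t^2/(12LK)$. By \eqref{eq:par1} and \eqref{eq:par2}, $6Lt\eta+5t^2\varpi(3t)/\eps\le E$. Together with \eqref{eq:psi} and \eqref{eq:x0}, this yields
\begin{equation}\label{eq:E}
 f(x^0)\le f(x^*)-\tfrac12\eps t^2+E,\qquad\norm{c(x^0)}\le E .
\end{equation}

\emph{Step 3.} Write $\theta_j=\norm{c(x^j)}$. Suppose inductively that $\theta_j\le2^{-j}E$ and $\norm{x^j-x^0}\le2KE(1-2^{-j})$, and that the loop has not stopped. Note that $2KE\le\eps t^2/6$ and $\kappa E\le\eps t^2/24$. Consequently all points below lie within $3t\le1/\kappa$ of $x^*$. There is a vector $\bar p$ with
\[
 x^j+\bar p\ge0,\qquad\norm{\bar p}\le\kappa\theta_j,\qquad\norm{c(x^j)+J(x^j)\bar p}\le\tfrac12L\kappa^2\theta_j^2 .
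\]
For type 0, take the step to a nearest feasible point. For type 1, take the least-norm solution of $J(x^j)\bar p=-c(x^j)$. It respects the bounds because $3t\eta+2KE+\kappa E<\frac12\eps t^2$.

Comparison with $\bar p$ shows that the optimal value of \eqref{eq:lm} is at most $K^2\theta_j^4$. Hence $\norm p\le K\theta_j$ and
\[
 \theta_{j+1}\le K\theta_j^2+\tfrac12LK^2\theta_j^2\le LK^2E\,\theta_j\le\tfrac12\theta_j .
\]
This completes the induction. The loop thus ends at a trial point with $\norm{\hat x-x^0}\le2KE$. By \eqref{eq:E}, $f(\hat x)\le f(x^*)-\frac12\eps t^2+3LKE=f(x^*)-\frac14\eps t^2$.
\end{proof}

\subsection{Optimality tests}

The tests are those of \cite{GKR12,GR13}, simplified so that one tolerance serves for all three. Let $\pi(x)=y^E-c(x)/\mu$. Let $\xi(x,y)$ be the least $\xi\ge0$ such that the principal submatrix of $H(x,y)+\frac1\mu J(x)^TJ(x)+\xi I$ on $\{i:x_i>\tau\}$ is positive semidefinite. Put
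\[
 \omega(x,y)=\max\big\{\norm{\min(x,g(x)-J(x)^Ty)},\ \xi(x,y)\big\}.
\]
The S-, L- and M-tests are, respectively,
\begin{equation}\label{eq:tests}
 \norm{c(x)}+10^{-5}\omega(x,y)\le\tau,\qquad10^{-5}\norm{c(x)}+\omega(x,y)\le\tau,\qquad\omega(x,\pi(x))\le\tau .
\end{equation}

\subsection{The merit function and the iteration}

For a fixed $\nu>0$, the primal-dual augmented Lagrangian of \cite{GR13} is
\[
 \Mc(x,y)=\Lc(x)+\frac{\nu\mu}2\norm{y-\pi(x)}^2,\qquad\Lc(x)=f(x)-c(x)^Ty^E+\frac1{2\mu}\norm{c(x)}^2 .
\]
Note that $\nabla\Lc=g-J^T\pi$ and $\nabla^2\Lc=H(x,\pi)+\frac1\mu J^TJ$. Given a symmetric matrix $\bar H$, the regularized SQP direction $\Delta v=(p,q)$ minimizes
\begin{equation}\label{eq:qp}
 \nabla\Mc(v)^T\Delta v+\tfrac12\Delta v^TH_M\Delta v,\qquad
 H_M=\begin{pmatrix}\bar H+\frac{1+\nu}\mu J^TJ&\nu J^T\\ \nu J&\nu\mu I\end{pmatrix},
\end{equation}
subject to $x+p\ge0$. Iteration $k$ carries out the first of the following cases that applies.
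\begin{enumerate}
\item If $v_k$ passes one of the tests \eqref{eq:tests}, run the search at $x_k$.
\begin{enumerate}
\item If some trial point has $\Lc(\hat x)\le\Lc(x_k)-\tau$, the search \emph{succeeds}. Set $v_{k+1}=(\hat x,\pi(\hat x))$.
\item Otherwise $v_k$ is a \emph{major iterate}, that is, an S-, L- or M-iterate. Set $v_{k+1}=v_k$. Replace $y^E$ by the projection of $y_k$ onto the ball of radius $y_{\max}$, halve $\tau$, replace $\mu$ by any number in $(0,\mu/2]$, and increase $N$.
\end{enumerate}
\item If $\xi(x_k,\pi(x_k))>\tau$, choose a unit vector $u$ supported on $\{i:[x_k]_i>\tau\}$ with $u^T\nabla^2\Lc(x_k)u<-\tau$ and $\nabla\Lc(x_k)^Tu\le0$. Take the largest $\alpha\in\{\tau,\tau/2,\dots\}$ with $\Lc(x_k+\alpha u)\le\Lc(x_k)-\frac14\tau\alpha^2$. Set $x_{k+1}=x_k+\alpha u$ and $y_{k+1}=\pi(x_{k+1})$.
\item Otherwise solve \eqref{eq:qp}. Set $v_{k+1}=v_k+\alpha\Delta v_k$ with the largest $\alpha\in\{1,\frac12,\dots\}$ such that $\Mc(v_{k+1})\le\Mc(v_k)+\frac14\alpha\nabla\Mc(v_k)^T\Delta v_k$.
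\end{enumerate}
The parameters change only in case 1(b). The search is the essential difference from \cite{GKR12}. In addition, $y^E$ is always safeguarded, and two ordinary backtracking searches replace the flexible curvilinear line search.

\section{Consistency with the existing theory}\label{s:first}

Besides the smoothness of $f$ and $c$, the analysis uses the standing assumptions of \cite{GKR12,GR13}.

\begin{assumption}\label{as:H}
The matrices $\bar H_k$ are bounded, and the matrices $\bar H_k+\frac1{\mu_k}J(x_k)^TJ(x_k)$ are uniformly positive definite.
\end{assumption}

\begin{assumption}\label{as:x}
The sequence $\{x_k\}$ is bounded.
\end{assumption}

The next result is the counterpart for this method of known results in \cite{GKR17,AHRS17}.

\begin{theorem}\label{thm:first}
Under Assumptions~\ref{as:H} and~\ref{as:x} there are infinitely many major iterates, so that $\tau_k\to0$, $\mu_k\to0$ and $N_k\to\infty$. Suppose that $x_k\to x^*$ along a subsequence of major iterates.
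\begin{enumerate}
\item If $x^*\notin\Omega$, then $x^*$ is stationary for minimizing $\norm{c(x)}^2$ over $x\ge0$.
\item If $x^*\in\Omega$, there are vectors $\tilde y_k$ such that, along the subsequence, $\min(x_k,g(x_k)-J(x_k)^T\tilde y_k)\to0$ and eventually $d^TH(x_k,\tilde y_k)d\ge-10^5\tau_k\norm d^2$ whenever $J(x_k)d=0$ and $d_\Ac=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that there are finitely many major iterates. Eventually the parameters are fixed. Since $\Mc(x,\pi(x))=\Lc(x)\le\Mc(x,y)$, the values $\Mc(v_k)$ are then nonincreasing. They are bounded below by Assumption~\ref{as:x}, and the form of $\Mc$ shows that $\{y_k\}$ is bounded.

Case 1(a) reduces $\Mc$ by at least $\tau$. In case 2 a step is accepted once $\nabla^2\Lc$ varies by at most $\tau/2$ along it. By uniform continuity, $\alpha$ and the reduction of $\Mc$ are then bounded away from zero. Hence eventually only case 3 occurs.

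The identity
\[
 \Delta v^TH_M\Delta v=p^T\big(\bar H+\tfrac1\mu J^TJ\big)p+\tfrac\nu\mu\norm{Jp+\mu q}^2
\]
shows that the matrices $H_M$ are bounded and uniformly positive definite. Optimality in \eqref{eq:qp} gives $\nabla\Mc(v_k)^T\Delta v_k\le-\Delta v_k^TH_M\Delta v_k$, so the directions are bounded. As $\nabla\Mc$ is Lipschitz on bounded sets, the step lengths are bounded away from zero. It follows that $\Delta v_k\to0$. The optimality conditions of \eqref{eq:qp} now give
\[
 \nabla_y\Mc(v_k)=\nu\mu(y_k-\pi(x_k))\to0,\qquad\min(x_k,\nabla_x\Mc(v_k))\to0 .
\]
Since $\nabla_x\Mc=\nabla\Lc+\nu J^T(y-\pi)$, also $\min(x_k,\nabla\Lc(x_k))\to0$. In case 3, $\xi(x_k,\pi(x_k))\le\tau$. The M-test is therefore passed eventually, which is a contradiction.

Along a subsequence that passes the S- or L-test, $c(x_k)\to0$. If $x^*\notin\Omega$, the M-test must therefore hold for all large $k$ in the subsequence. Since $\mu_k\le1$, it implies $\min(x_k,\mu_k\nabla\Lc(x_k))\to0$. In the limit, $\min(x^*,J(x^*)^Tc(x^*))=0$.

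For part 2, take $\tilde y_k=y_k$ or $\pi(x_k)$ according to the test passed. Then $\omega(x_k,\tilde y_k)\le10^5\tau_k$, and eventually $F\subseteq\{i:[x_k]_i>\tau_k\}$.
\end{proof}

Part 2 is the condition AKKT2. The guarantee of \cite{AHRS17} under CCP2 is therefore retained.

\section{Global convergence to second-order points}\label{s:second}

\subsection{Limits of the major iterates}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:H} and~\ref{as:x} hold, and let $x^*\in\Omega$.
\begin{enumerate}
\item If $x_k\to x^*$ along a subsequence of major iterates, then \eqref{eq:N0} holds.
\item If, in addition, the error bound holds at $x^*$, then $\Lambda\ne\emptyset$, condition \eqref{eq:N1} holds, and
\begin{equation}\label{eq:growth}
 f(x)\ge f(x^*)-o(\norm{x-x^*}^2)\qquad\text{as $x\to x^*$ in $\Omega$.}
\end{equation}
\item Suppose that \eqref{eq:N0} fails at $x^*$, or that the error bound holds and \eqref{eq:N1} fails. Then $x^*$ has a descent pair. With the constants \eqref{eq:par1}--\eqref{eq:par2} and $\rho=\norm{x-x^*}$, the search succeeds at every $x\ge0$ for which
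\begin{equation}\label{eq:escape}
 N\ge N^*,\qquad200\sqrt n\,L\varpi(\rho)\le\eps t\eta,\qquad(y_{\max}+2)(\tau+L\rho)\le\tfrac14\eps t^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part 3 is proved first. The existence of a descent pair is the classical duality argument for parabolic arcs \cite{BT80}. All derivatives are taken at $x^*$.

Suppose that \eqref{eq:N0} fails for $d\in\Cc$. If $J^Ty=0$ with $y\ne0$, one of the multipliers $(0,\pm y)$ would satisfy the inequality in \eqref{eq:N0}. Hence $J$ has full row rank. Consider the system
\[
 Jw+s\,c''[d]=0,\qquad g^Tw+s\,f''[d]<0,\qquad w_\Ac>0,\qquad s>0 .
\]
If it had no solution, Motzkin's theorem would give $y$ and a nonzero triple $(y_0,z,\zeta)\ge0$ with $z_F=0$, $y_0g-J^Ty=z$ and $y_0f''[d]-y^Tc''[d]=\zeta$. Then $(y_0,y)\ne0$ would satisfy \eqref{eq:N0} for $d$. So there is a solution, and it may be scaled to have $s=1$. For small $\alpha>0$, $(\alpha d,\alpha^2w)$ is a descent pair of type 1.

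Suppose next that the error bound holds and \eqref{eq:N1} fails for $d\in\Cc$. If $\Lambda=\emptyset$, Farkas' lemma gives a unit vector $w$ with $Jw=0$, $w_\Ac\ge0$ and $g^Tw<0$. Then $(0,w)$ is a descent pair of type 0. If $\Lambda\ne\emptyset$, the linear program $\max_{y\in\Lambda}d^TH(x^*,y)d$ is feasible and bounded. Its value is attained and is therefore negative. By duality this value equals
\[
 \min\{g^Tw+f''[d]:\ Jw+c''[d]=0,\ w_\Ac\ge0\}.
\]
Scaling $d$ and a minimizer as before gives a descent pair of type 0.

Now assume \eqref{eq:escape}. Then $\tau\le t$, and Lemma~\ref{lem:descent} gives a trial point with $f(\hat x)\le f(x^*)-\frac14\eps t^2$ and $\norm{c(\hat x)}\le\tau\mu$. Since $\tau,\mu\le1$,
\[
 \Lc(\hat x)\le f(x^*)-\tfrac14\eps t^2+(y_{\max}+1)\tau,\qquad
 \Lc(x)\ge f(x^*)-(y_{\max}+1)L\rho .
\]
Hence $\Lc(\hat x)\le\Lc(x)-\tau$, which proves part 3.

If major iterates converge to a point as in part 3, then by Theorem~\ref{thm:first} they eventually satisfy \eqref{eq:escape}. This is impossible, because the search does not succeed at a major iterate. Part 1 and condition \eqref{eq:N1} follow. The choice $d=0$ gives $\Lambda\ne\emptyset$.

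Finally, suppose that \eqref{eq:growth} fails. Then there are $\gamma>0$ and feasible points $x^*+s_jd_j$, with $s_j\downarrow0$ and unit vectors $d_j\to d$, such that $f(x^*+s_jd_j)\le f(x^*)-\gamma s_j^2$. First-order expansion shows that $d\in\Cc$. Take $y$ from \eqref{eq:N1} and let $z=g-J^Ty$. Expansion of $f-y^Tc$ gives
\[
 f(x^*+s_jd_j)-f(x^*)=s_jz^Td_j+\tfrac12s_j^2d^TH(x^*,y)d+o(s_j^2).
\]
The first two terms on the right are nonnegative, which is a contradiction.
\end{proof}

By \eqref{eq:growth}, $x^*$ is a strict local minimizer of $f+\gamma\norm{x-x^*}^2$ on $\Omega$ for every $\gamma>0$. Parts 1 and 2 complement each other. Condition \eqref{eq:N0} is trivial if $J(x^*)$ has dependent rows, a case that the error bound allows. If $c(x)=0$ arises by adding slacks to inequalities, the rows of $J$ are always independent.

The budget $N^*$ depends only on $\ell^*$, $\sigma$ and the local quantities $L$, $\kappa$, $\eps_*$ and $\varpi$. If the second derivatives are Lipschitz, then $t$ and $\eta$ are of order $\eps^2$ and $\eps^3$, where $\eps$ is comparable to $\min\{\eps_*,\sigma\}$. In that case \eqref{eq:escape} holds with
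\[
 N\ \text{of order}\ \eps^{-3\ell^*(\ell^*+1)},\qquad\tau\ \text{of order}\ \eps^5,\qquad\rho\ \text{of order}\ \eps^6/\sqrt n .
\]
These are crude worst-case bounds, and no claim is made about practical performance.

\subsection{The role of the rank}

\begin{definition}
The \emph{rank jump} of an index set $I$ at $x^*$ is the least $r$ such that $\rank J_I(x)\le\rank J_I(x^*)+r$ for all $x$ near $x^*$. WCR is the condition that $F$ has rank jump zero.
\end{definition}

The case $r=1$ of the next lemma underlies the work of Mascarenhas \cite{Mas19}. The perturbation argument in the proof is standard for locally linearly dependent operators \cite{BS99}.

\begin{lemma}\label{lem:rank}
Let $I$ have rank jump $r$, and let $Z=\{d:J(x^*)d=0,\ d_i=0\text{ for }i\notin I\}$. The restrictions to $Z$ of the forms $y^Tc''(x^*)[\cdot]$ with $J_I(x^*)^Ty=0$ span a space of dimension at most $r(r+1)/2$.
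\end{lemma}

\begin{proof}
Identify these forms with a space $\Bc$ of symmetric operators on $Z$, and fix $d\in Z$. In bases of singular vectors of $J_I(x^*)$,
\[
 J_I(x^*+sd)=\begin{pmatrix}\Sigma+O(s)&O(s)\\O(s)&sM+o(s)\end{pmatrix},
\]
where $\Sigma$ is nonsingular and the rows of $M$ span $\Bc d$. The Schur complement $sM+o(s)$ has rank at most $r$. Dividing by $s$ and letting $s\to0$ gives $\dim\Bc d\le r$.

Assume that $\Bc\ne\{0\}$. Choose $d$ such that $j=\dim\Bc d$ is maximal and $d$ is not orthogonal to $\Bc d$. Each requirement fails only on a proper algebraic subset of $Z$. Let $B_1d,\dots,B_jd$ be a basis of $\Bc d$. Suppose that $B\in\Bc$ satisfies $Bd=0$, and let $v\in Z$. For $s\ne0$ the vectors
\[
 B_1(d+sv),\ \dots,\ B_j(d+sv),\ Bv=B(d+sv)/s
\]
are dependent. Letting $s\to0$ shows that $Bv\in\Bc d$. By symmetry, $Bv\perp d$. Thus the range of $B$ lies in $\Bc d\cap d^\perp$, which has dimension $j-1$. The kernel of the map $B\mapsto Bd$ therefore has dimension at most $j(j-1)/2$, and $\dim\Bc\le j(j+1)/2$.
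\end{proof}

\begin{corollary}\label{cor:rank}
Let $r$ be the rank jump of $F$ at $x^*\in\Omega$, and let $j=r+|\Ac_0|$. Then
\[
 \ell^*\le\tfrac12(j+2)(j+3).
\]
Moreover, suppose that $x^*$ is a limit of major iterates and satisfies the error bound.
\begin{enumerate}
\item If WCR holds, then $d^TH(x^*,y)d\ge0$ for all $d\in T$ and all $y\in\Lambda$.
\item If $G$ has rank jump zero, then $d^TH(x^*,y)d\ge0$ for all $d\in\Cc$ and all $y\in\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
The linear components of $\Phi^*$ span at most $|\Ac_0|+1$ dimensions. The quadratic components span the forms $v^Th''(x^*)[P^*d]$ with $h'_F(x^*)^Tv=0$. Among these $v$, the vectors $(0,y)$ with $J_G(x^*)^Ty=0$ form a subspace of codimension at most $|\Ac_0|+1$. The rank jump of $G$ is at most $j$. By Lemma~\ref{lem:rank},
\[
 \ell^*\le3+2|\Ac_0|+\tfrac12j(j+1)\le\tfrac12(j+2)(j+3).
\]

By Theorem~\ref{thm:main}, $\Lambda\ne\emptyset$, and so $T\subseteq\Cc$. For $y\in\Lambda$ and $d\in\Cc$, the vector $z=g(x^*)-J(x^*)^Ty$ satisfies $z^Td\le0$, and each term $z_id_i$ is nonnegative. Hence $z_{\Ac_0}=0$, and $J_G(x^*)^T(y-y')=0$ for all $y,y'\in\Lambda$. Apply Lemma~\ref{lem:rank} with rank jump zero to $I=F$ or $I=G$. It shows that $d^TH(x^*,y)d$ is independent of $y\in\Lambda$ on $T$ or on $T_+$, respectively. Both claims now follow from \eqref{eq:N1}.
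\end{proof}

MFCQ implies the error bound \cite{Rob76}. Part 1 of the corollary therefore contains, for the present method, the conclusion of the main theorem of \cite{GKR12}.

\subsection{The search cannot be omitted}

Let $n=5$, write $a=x_1-1$ and $b=x_2-1$, and consider
\[
 f=x_3+a^4-b^2,\qquad c_1=x_3-1-ab-x_4,\qquad c_2=x_3-1+ab-x_5 .
\]
At $x^*=(1,1,1,0,0)$, MFCQ holds with the direction $(0,0,1,1,1)$. The cone $\Cc$ is spanned by the coordinate vectors $e_1$ and $e_2$, the set $\Ac_0$ is empty, and the rank jump of $F$ is one. Since $e_2^TH(x^*,y)e_2=-2$ for every $y$, both \eqref{eq:N0} and \eqref{eq:N1} fail.

Run the method without the search, so that case 1 always leads to 1(b). Take $\bar H_k=I$ and $y_{\max}\ge1$, and halve $\mu$ at each major iterate. Start from
\[
 x=(1+a,1,1,0,0),\qquad a=\tfrac18,\qquad y=y^E=(\tfrac12,\tfrac12),\qquad\mu=\tau=\tfrac1{64}.
\]
All iterates have this form, with $0<a\le\frac18$ and $\mu=\tau\le8a^3$. To see this, note that at such a point $c=0$, $\pi=y$ and $g-J^Ty=(4a^3,0,0,\frac12,\frac12)$. The matrix that defines $\xi$ is
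\[
 \diag\big(12a^2,\ -2+2a^2/\mu,\ 2/\mu\big),
\]
which is positive semidefinite because $\mu\le a^2$. Thus $\omega=4a^3$ and case 2 does not occur. Case 1(b) preserves the stated form. In case 3 the M-test has failed, so $\tau<4a^3$. The solution of \eqref{eq:qp} is $p=-4a^3e_1$, $q=0$, and the unit step is accepted. The new value $a^+=a-4a^3\ge\frac{15}{16}a$ satisfies $8(a^+)^3\ge4a^3>\tau$, as required.

For fixed $a>0$, case 1(b) can occur only finitely often. Hence case 3 occurs infinitely often, $a\to0$, and $x_k\to x^*$. The usual curvature test is passed at every iteration, yet the limit violates even the weak second-order condition for every multiplier. By Theorem~\ref{thm:main}, the method with the search cannot have $x^*$ as a limit of major iterates.

\end{document}
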